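# Monitoring Correlated Unstable Sources: AoI Determines the Error at Any Level of Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monitor that tracks $M$ unstable scalar Gauss–Markov sources with correlated innovations and reads one sensor per slot. The known lower bounds that justify Age of Information (AoI) scheduling in this model vanish as the correlation approaches one. We show that the error itself does not. Suppose every source has growth factor at least $a>1$. For every positive definite noise covariance and every oblivious schedule that keeps sampling all sensors, the Kalman error of each source is asymptotically at least $(1-a^{-2})^2$ times its error without correlation, which is a function of its AoI alone. The constant is sharp. Hence ignoring correlation in both scheduling and estimation costs a factor that depends only on $a$. For identical sources, round robin is within $(a^2+1)/(a^2-1)$ of the oblivious optimum, and no correlation-blind policy improves this worst-case guarantee by more than an absolute constant. For large networks with comparable variances and growth factors from a fixed finite set, the optimal error is of the order of the noise variance times the squared determinant of the system matrix. This holds even if the scheduler sees the states and signals through its decisions. We also give extensions to simultaneous samples and to vector sources.

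## I. Introduction

### A. Motivation

When independent linear Gaussian sources share a channel, the error in monitoring each one is a function of its Age of Information (AoI). Physical sources are often driven by common disturbances, so a sample of one also says something about the others. The error then depends on the whole scheduling history, and it is no longer clear that AoI is the right quantity to minimize.

Ramakanth, Tripathi and Modiano [1] bounded the error of source $i$ between two functions of its AoI. The upper bound is proportional to the innovation variance $q_{ii}$. The lower bound is proportional to $\tilde q_{ii}$, the variance that remains after conditioning on all other innovations. The ratio $q_{ii}/\tilde q_{ii}$ is unbounded as the correlation grows, so the bounds say least when correlation should matter most. For unstable sources, [1] proposes an AoI index policy and evaluates it numerically, without an approximation guarantee.

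We show that for unstable sources the dependence on correlation can be removed. A small example suggests why. Two sources with growth factor $a$, unit variances and correlation $\rho$ are sampled alternately. The error $v$ of the source that was not just sampled evolves as
$$v\mapsto 1-\frac{\rho^2}{a^2v+1}.\tag{1}$$
For $a=1$ the limit is $\sqrt{1-\rho^2}$, which vanishes as $\rho\to1$. For $a>1$ the limit is at least $1-a^{-2}$ for every $|\rho|<1$. The dynamics amplify any difference between the sources until it can no longer be told apart from fresh noise.

Our main result is that this happens for any number of sources, any growth factors above one, and any oblivious schedule. It has three consequences.

- Every approximation guarantee for independent sources carries over to correlated ones, with a loss that is independent of the correlation and of $M$.
- For identical sources, the worst-case price of ignoring correlation is determined up to an absolute constant.
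- The joint Kalman filter gains only a constant factor over predicting each source from its own last sample.

A separate counting argument gives a lower bound for schedulers that observe the states, a class that [1] sets aside as intractable.

### B. Prior Works

AoI was introduced in [2] and connected to remote estimation in [3]. Scheduling independent linear sources amounts to minimizing nonlinear functions of AoI, a problem studied in [4], [5].

The closest work is [1], whose model we use. The upper bound in (4) below is Theorem 7 of that paper. For strictly unstable sources, our lower bound replaces $\tilde q_{ii}$ in its Theorem 8 by a fixed multiple of $q_{ii}$. Shisher et al. [6] extend the lower bound of [1] to general stationary sources, with an optimality gap that is small when the correlation is low. For correlated Wiener processes, Li and Uysal [7] and Li, Uysal and Skoglund [8] show that AoI suffices when the receiver keeps only the latest samples. The latter paper also shows that equal ages can give unequal errors when the receiver keeps all samples, as it does here. None of these works bounds the ratio of AoI cost to full-history error uniformly over correlations.

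Several ideas below are classical. Unstable zeros limit the accuracy of a time-invariant filter even when measurements are noiseless [9]. Our main construction can be read as a version of this effect that is uniform over all switching sequences. Lemma 1 is the Gaussian case of the Bayesian Cramér–Rao bound [10]. The product of unstable eigenvalues is familiar from data-rate and signal-to-noise limits [11], [12], and the use of transmission decisions to carry information is studied in [13]. The policy in Section IV uses stride scheduling [14].

### C. Outline

Section II gives the model. Section III proves the AoI bounds and shows that they are sharp. Section IV derives the scaling of the optimal error, including for non-oblivious policies. Section V gives guarantees for AoI-based policies, and Section VI treats two extensions. Longer proofs are in the appendices.

### D. Notation

Superscripts index sources and subscripts index time. The vectors $e_i$ form the standard basis, and $\mathbf 1$ is the all-ones vector. We write $1[\cdot]$ for an indicator, $\succeq$ for the positive semidefinite order, and $\|v\|_{Q^{-1}}^2=v^TQ^{-1}v$. Other norms are Euclidean or spectral. Logarithms are natural.

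## II. Problem Formulation

### A. System Model

There are $M\ge2$ sources with dynamics
$$x_{t+1}=Ax_t+w_t,\qquad x_0=0,\qquad A=\mathrm{diag}(a_1,\dots,a_M).$$
The $w_t$ are i.i.d. $\mathcal N(0,Q)$, with $Q=(q_{ij})\succ0$. We assume throughout that
$$a:=\min_i a_i>1,$$
and we put $b=1/a$ and $\bar a=\max_i a_i$. Let $\lambda>0$ be the smallest eigenvalue of the correlation matrix $(q_{ij}/\sqrt{q_{ii}q_{jj}})$.

In slot $t\ge1$, the monitor receives an index $\sigma_t$ and the sample $y_t=x_t^{\sigma_t}$. Let $\tau_i(t)$ be the last slot up to $t$ in which sensor $i$ was sampled, or $0$ if there is none. The AoI is $h_i(t)=t-\tau_i(t)$.

The *local predictor* estimates $x^i_t$ by $a_i^{h}x^i_{\tau}$, where $\tau=\tau_i(t)$ and $h=h_i(t)$. Its error is
$$a_i^{h-1}\sum_{m=0}^{h-1}a_i^{-m}w^i_{\tau+m}.\tag{2}$$
For a fixed schedule, this has variance
$$f_i(h)=q_{ii}\frac{a_i^{2h}-1}{a_i^2-1}.$$

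### B. The Optimization Problem

We consider three nested classes of policies.

1. A *correlation-blind* policy generates its schedule from $A$, the variances $q_{ii}$ and independent randomness. In particular, it may use the ages.
2. An *oblivious* policy may also use $Q$ and the samples already received.
3. A *non-oblivious* policy may choose $\sigma_t$ as any measurable function of the entire noise sequence and of an independent random seed known to the monitor. Sensors still report their true values.

Let $\hat x_t$ be the conditional mean of $x_t$ given the monitor's information. The monitoring error and the AoI cost of a policy $\pi$ are
$$P(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|x_t-\hat x_t\|^2,\qquad F(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^M\mathbb E f_i(h_i(t)).$$
Let $P_{OPT}$ and $P^*$ be the infima of $P$ over oblivious and non-oblivious policies, respectively. Let $F_{OPT}$ be the infimum of $F$. It does not depend on the off-diagonal entries of $Q$.

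For a fixed schedule, let $\Sigma_t=\mathrm{Cov}(x_t\mid y_1,\dots,y_t)$. Under an oblivious policy the Kalman filter is optimal, and the error covariance given the history is $\Sigma_t$ for the realized schedule [1, Sec. III]. Thus $\mathbb E\|x_t-\hat x_t\|^2=\mathbb E\operatorname{tr}\Sigma_t$.

## III. Monitoring Error and AoI

### A. Bounds That Are Uniform in the Correlation

Let $D_t$ be the diagonal matrix with entries $q_{ii}a_i^{2(h_i(t)-1)}1[h_i(t)\ge1]$. Define the transient term
$$\delta_t=\frac M\lambda\sum_{j=1}^M b^{2\tau_j(t)}.\tag{3}$$
It is nonincreasing, and it tends to zero if every sensor is sampled infinitely often.

**Theorem 1.** *For every $Q\succ0$, every fixed schedule, every slot $t$ and every source $i$,*
$$\boxed{\ \frac{(1-a^{-2})^2}{1+\delta_t}\,f_i(h_i(t))\ \le\ (\Sigma_t)_{ii}\ \le\ f_i(h_i(t)).\ }\tag{4}$$
*Moreover, once every sensor has been sampled,*
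$$\frac{(1-b)^2}{1+\delta_t}\,D_t\ \preceq\ \Sigma_t\ \preceq\ \frac{D_t}{(1-b)^2}.\tag{5}$$

To prove the theorem, we perturb the noise in a way that changes the current state but none of the samples. Call $u_0=0,u_1,\dots,u_t$ a *hidden path* if $u_s$ vanishes on every coordinate sampled in slot $s$, for each $1\le s\le t$. Its *increments* are $v_s=u_{s+1}-Au_s$, and its *energy* is $\mathcal E(u)=\sum_{s=0}^{t-1}\|v_s\|_{Q^{-1}}^2$.

**Lemma 1.** *Every nonzero hidden path satisfies $\Sigma_t\succeq u_tu_t^T/\mathcal E(u)$.*

*Proof.* Let $\zeta=\sum_{s<t}v_s^TQ^{-1}w_s$. Then $\mathbb E\zeta^2=\mathcal E(u)$ and $\mathbb E[x_s\zeta]=u_s$ for $s\le t$. So $\zeta$ is uncorrelated with the samples, and hence independent of them. It follows that $\mathbb E[(x_t-\hat x_t)\zeta]=u_t$. Cauchy–Schwarz gives $(c^Tu_t)^2\le\mathcal E(u)\,c^T\Sigma_tc$ for every $c$. ∎

*Proof of Theorem 1.* We prove (4) here and (5) in Appendix A. The local predictor gives the upper bound. For the lower bound, rescale the sources so that all $q_{jj}=1$. Write $\tau=\tau_i(t)$ and $h=t-\tau$. We may assume $h\ge1$.

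We first construct a path for a system in which all sources receive the same noise. Set $\chi_s=a_i^{s-\tau-1}e_i$ for $\tau<s\le t$. Going backward for $s=\tau,\dots,1$, set
$$\omega_s=\chi_{s+1}^{\sigma_s},\qquad \chi_s=A^{-1}(\chi_{s+1}-\omega_s\mathbf 1).\tag{6}$$
Then $\chi_s^{\sigma_s}=0$ for all $1\le s\le t$.

Let $J_s$ be the smallest interval containing $0$ and all entries of $\chi_s$. The interval $J_{\tau+1}$ has length one. Since $\omega_s\in J_{s+1}$, the translate $J_{s+1}-\omega_s$ contains $0$. It also contains all entries of $\chi_{s+1}-\omega_s\mathbf 1$. The matrix $A^{-1}$ multiplies each entry by a number in $(0,b]$, so
$$J_s\subseteq b\,(J_{s+1}-\omega_s).$$
The length therefore shrinks by a factor $b$ at every backward step, whichever sensor was sampled. This gives
$$|\omega_s|\le b^{\tau-s},\qquad \max_j|\chi_1^j|\le b^\tau.\tag{7}$$

To pass to the given $Q$, put $u_s^j=q_{ji}\chi_s^j$ for $s\ge1$. This is a hidden path, and $u_t=a_i^{h-1}e_i$. Its increments are $v_0=u_1$, then $v_s=\omega_sQe_i$ for $1\le s\le\tau$, and zero afterward. We have $\|Qe_i\|_{Q^{-1}}=1$ and $|q_{ji}|\le1$. Hence, by (7),
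$$\mathcal E(u)\le\sum_{s=1}^{\tau}\omega_s^2+\frac M\lambda b^{2\tau}\le\frac{1+\delta_t}{1-b^2}.\tag{8}$$
Lemma 1 and the inequality $f_i(h)\le a_i^{2(h-1)}/(1-b^2)$ now give (4). ∎

**Theorem 2.** *The constant in (4) is sharp. For every $a>1$ and $\eta>0$, there are two sources with $A=aI$ and $Q\succ0$, and a periodic schedule sampling both, such that once in every period*
$$0<(\Sigma_t)_{11}\le\big((1-a^{-2})^2+\eta\big)f_1(h_1(t)).$$

*Proof.* The schedule alternates between two nearly identical sources and then stays on the second. The details are in Appendix B. ∎

### B. Discussion of the Bounds

The correlation enters Theorem 1 only through the length of the transient. We have $\delta_t\le\eta$ as soon as every sensor has been sampled after slot $\log(M^2/(\lambda\eta))/(2\log a)$.

Both standing assumptions are needed. Example (1) shows that no uniform bound holds for $a=1$. If $A=aI$ and $Q=\mathbf 1\mathbf 1^T$, the sources coincide and the error is zero. The long-run error is thus discontinuous at this singular covariance.

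Inequality (5) says that the whole error covariance is comparable to a diagonal matrix determined by the ages. The ages therefore also determine any cost $\operatorname{tr}(W\Sigma_t)$ with $W\succeq0$, up to a constant. Finally, the proof allows empty slots, in which we take $\omega_s=0$. So Theorem 1 holds for every fixed pattern of packet losses.

## IV. Scaling of the Optimal Error

Let $q_{\min}$ and $q_{\max}$ be the extreme diagonal entries of $Q$, and let
$$\Lambda=\prod_{i=1}^M a_i^2=\det(A)^2 .$$
Theorem 9 of [1] gives a lower bound of order $\lambda_{\min}(Q)\,a^{2M}$ for oblivious policies. We obtain one of order $q_{\min}\Lambda$ for all policies.

### A. A Lower Bound for Non-Oblivious Policies

A non-oblivious scheduler can convey up to $\log_2M$ bits per slot through the index $\sigma_t$. The posterior is then not Gaussian, and Theorem 1 does not apply.

**Theorem 3.** *For every $Q\succ0$,*
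$$P^*\ \ge\ \frac{(1-b)^6}{2800\,\bar a^4}\,q_{\min}\Lambda-\frac{\operatorname{tr}Q}{\bar a^2}.$$

*Proof.* We bound an exponential moment of the prediction errors for each fixed schedule, and then sum over schedules. Counting all $M^T$ schedules equally would lose a power of $M$. We instead describe a schedule by its inter-sample times. After reweighting, their contributions form geometric series whose ratios do not depend on $M$. The details are in Appendix C. ∎

### B. A Matching Upper Bound

Group the sources into $r$ classes by growth factor. Class $c$ has $M_c$ sources with growth factor $\alpha_c$. The **Weighted Round Robin (WRR) policy** gives class $c$ tickets with labels $m/(M_c\log\alpha_c)$, for $m=1,2,\dots$. Each slot uses the unused ticket with the smallest label, and samples the sensor with the largest AoI in that ticket's class.

**Theorem 4.** *The WRR policy satisfies*
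$$F(\pi^{WRR})\le\frac{r\,\bar a^{2r-2}}{(a^2-1)^2}\,q_{\max}\Lambda.\tag{9}$$

*Proof.* Let $H=\sum_i\log a_i$, so that $\Lambda=e^{2H}$. Consecutive tickets of a sensor in class $c$ have labels $1/\log\alpha_c$ apart. Between them, another class $c'$ uses at most $M_{c'}\log\alpha_{c'}/\log\alpha_c+1$ tickets. The inter-sample time is therefore at most $H/\log\alpha_c+r-1$, and the age is at most one less. Once all sensors have been sampled, their ages are distinct integers. Class $c$ then contributes at most
$$\frac{q_{\max}}{\alpha_c^2-1}\,\Lambda\,\alpha_c^{2r-4}\sum_{m\ge0}\alpha_c^{-2m}=\frac{\alpha_c^{2r-2}}{(\alpha_c^2-1)^2}\,q_{\max}\Lambda$$
in each slot. Summing over classes gives (9). ∎

Since $\operatorname{tr}Q\le Mq_{\max}$ and $\Lambda\ge a^{2M}$, the two theorems give the following.

**Corollary 1.** *Fix $a$, $\bar a$, $r$ and a bound on $q_{\max}/q_{\min}$. There are constants $C$ and $M_0$ such that, for all $M\ge M_0$ and all $Q\succ0$ obeying that bound,*
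$$C^{-1}q_{\min}\Lambda\le P^*\le P_{OPT}\le F(\pi^{WRR})\le Cq_{\min}\Lambda.$$

If the number of classes is not bounded, round each $\log a_i$ up to a multiple of $(\log\bar a)/\lceil\sqrt M\rceil$. This can only increase $f_i$, and Theorem 4 applies to the rounded system. For fixed $a,\bar a,q_{\min},q_{\max}$, both $\log P^*$ and $\log P_{OPT}$ are then $\log\Lambda+O(\sqrt M)$ as $M\to\infty$.

## V. Design of Scheduling Policies

### A. Reduction to AoI Minimization

**Theorem 5 (Guarantee for AoI-based policies).** *If an oblivious policy satisfies $F(\pi)\le\gamma F_{OPT}$, then for every $M$ and every $Q\succ0$,*
$$P(\pi)\le F(\pi)\le\frac{\gamma}{(1-a^{-2})^2}\,P_{OPT}.$$

*Proof.* The first inequality follows from (4). For the second, let $\pi'$ be oblivious with $P(\pi')<\infty$. Since $\delta_t\le M^2/\lambda$, a sensor that is sampled only finitely often has exponentially growing error. Hence $\delta_t\downarrow0$ almost surely under $\pi'$.

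Given $\eta\in(0,1)$, choose $t_0$ so that the event $\{\delta_{t_0}\le\eta\}$ has probability at least $1-\eta$. Let $\pi''$ draw its schedule in advance from the law of the schedule of $\pi'$, conditioned on this event. By (4),
$$P(\pi')\ge\frac{1-\eta}{1+\eta}(1-b^2)^2F(\pi'')\ge\frac{1-\eta}{1+\eta}(1-b^2)^2F_{OPT}.$$
Let $\eta\to0$. ∎

No restriction on the variances or on the number of classes is needed here. For a correlation-blind policy, $F(\pi)$ is exactly the error of the local predictors. The guarantee therefore holds without a joint filter and without any knowledge of the correlation.

### B. Round Robin and the Price of Ignoring Correlation

For identical sources, the index policy of [1, Sec. VII] samples the oldest sensor, so it is round robin (RR). In this case we can determine the right dependence on $a$.

**Theorem 6 (Identical sources).** *Let $A=aI$ and $q_{ii}=1$ for all $i$.*

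*(a) For every $M$ and every $Q\succ0$,*
$$P(\pi^{RR})\le F(\pi^{RR})\le\frac{a^2+1}{a^2-1}\,P_{OPT}.$$

*(b) There is an absolute constant $c>0$ with the following property. For every $a>1$, there are arbitrarily large $M$ such that every correlation-blind policy, even with the joint Kalman filter, satisfies*
$$P(\pi)\ge c\,\frac{a^2+1}{a^2-1}\,P_{OPT}$$
*for some $Q\succ0$ with unit diagonal.*

*Proof.* For (a), we compute the path (6) explicitly and average its bound over time (Appendix D). For (b), we hide a random partition of the sensors into correlated groups. A scheduler that knows the groups can resample a few members early and use them to correct the others (Appendix E). ∎

The simulations in [1] use $A=2I$ and correlation $0.8$, and report a gap of about $4.4$ between the index policy and a lower bound. Theorem 6 shows that this policy is within $5/3$ of $P_{OPT}$, for every $M$ and every positive definite correlation matrix.

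## VI. Extensions

In this section, $o(1)$ denotes a term that tends to zero as $\tau_i(t)\to\infty$, for a fixed system.

### A. Several Samples per Slot

Suppose up to $k$ sensors are sampled at the same instant in each slot. Define
$$q_i^{(k)}=\min_{S\not\ni i,\ |S|\le k-1}\mathrm{Var}\big(w^i_t\mid w^j_t,\ j\in S\big).$$

**Theorem 7.** *Let $A=aI$. For every $Q\succ0$ and every fixed schedule, with $h=h_i(t)$,*
$$(\Sigma_t)_{ii}\ge\big((1-b)^2-o(1)\big)\,q_i^{(k)}\,\frac{a^{2h}-1}{a^2-1}.$$
*For any prescribed $\tau_i(t)\ge1$ and $h\ge1$, some schedule has $(\Sigma_t)_{ii}\le q_i^{(k)}(a^{2h}-1)/(a^2-1)$.*

The proof is in Appendix F. Note that $q_i^{(1)}=q_{ii}$, while $q_i^{(M)}$ is the weight $\tilde q_{ii}$ of [1]. For a fixed common growth factor, an unbounded gain from correlation thus requires simultaneous samples.

### B. Vector Sources

Now let source $i$ have a state in $\mathbb R^d$ and a system matrix $A_i$ whose eigenvalues all have modulus greater than one. One source reports its full state in each slot. The matrix $A$ is block diagonal, and $Q\succ0$ has blocks $Q_{ij}$.

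Let $a_i$ be the spectral radius of $A_i$, and define $a$, $\bar a$, $\Lambda$ and the classes from these numbers. Suppose $q_{\min}I\preceq Q_{ii}\preceq q_{\max}I$, and put
$$B_i=Q_{ii}^{-1/2}A_i^{-1}Q_{ii}^{1/2},\qquad\theta=\max_i\|B_i\|,\qquad\beta=\sum_{m\ge0}\max_i\|B_i^m\|<\infty.$$
None of these quantities depends on the correlation between sources.

**Theorem 8.** *(a) Let $\theta<1/2$. For a fixed schedule with $h=h_i(t)\ge1$, put $D=A_i^{h-1}Q_{ii}(A_i^{h-1})^T$. The $i$th diagonal block of $\Sigma_t$ satisfies*
$$\Big(\frac{1-4\theta^2}{1-3\theta^2}-o(1)\Big)D\preceq(\Sigma_t)_{ii}\preceq\frac{D}{1-\theta^2}.$$
*The lower constant is the best that depends only on $\theta$. For $1/2\le\theta<1$, no positive constant depending only on $\theta$ can take its place.*

*(b) With no restriction on $\theta$,*
$$P^*\ge\frac{q_{\min}\Lambda}{2800\,\beta^{4d+2}\,\bar a^2\|A\|^2}-\frac{\operatorname{tr}Q}{\|A\|^2}.\tag{10}$$
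*If $\|A_i^n\|\le\Gamma a_i^n$ for all $i$ and $n\ge0$, then WRR with local predictors has error at most $d\,\Gamma^2$ times the right side of (9).*

The proofs are in Appendices G and C. In arbitrary dimension, the per-slot bound thus has a threshold at normalized growth by a factor of two. The scaling law has no such threshold: Corollary 1 holds for vector sources, with constants that also depend on $d$, $\beta$ and $\Gamma$.

## VII. Conclusion

For scalar sources with growth factors at least $a>1$, sampled obliviously and one at a time, AoI determines the long-run monitoring error up to a sharp factor that depends only on $a$. Within that factor, the correlated scheduling problem reduces to the independent one. For large networks with a fixed set of source types, even access to the states gains only a constant factor. The constants in Theorems 1 and 6 must deteriorate as $a$ approaches one. We have not given an efficient constant-factor algorithm for the AoI problem itself when growth factors and variances are arbitrary. By Theorem 5, any such algorithm would apply unchanged to correlated sources.

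## Appendix A: Proof of Inequality (5)

Rescale so that all $q_{jj}=1$. The times $\tau_i=\tau_i(t)$ are distinct. Let $c$ be a unit vector supported on the sources of positive age. For each such source, let $u^{(i)}$ be the path from Section III. The path $u=\sum_ic_iu^{(i)}$ is hidden, and $u_t=D_t^{1/2}c$.

By (7), for $s\ge1$,
$$\|v_s\|_{Q^{-1}}\le\sum_{i:\,\tau_i\ge s}|c_i|\,b^{\tau_i-s}.$$
This is the convolution of a sequence of $\ell^2$ norm one with a sequence of $\ell^1$ norm $(1-b)^{-1}$. So these increments have total energy at most $(1-b)^{-2}$. Also,
$$\|v_0\|_{Q^{-1}}\le\sqrt{M/\lambda}\,\sum_i|c_i|b^{\tau_i}\le\sqrt{\delta_t}.$$
Thus $\mathcal E(u)\le(1+\delta_t)/(1-b)^2$. For any $z$, Lemma 1 gives $z^T\Sigma_tz\ge(c^TD_t^{1/2}z)^2/\mathcal E(u)$. Maximizing over $c$ proves the lower bound.

By (2), the local predictors estimate $z^Tx_t$ with error
$$\sum_{m\ge0}\ \sum_{i:\,h_i>m}(D_t^{1/2}z)_i\,a_i^{-m}w^i_{\tau_i+m}.$$
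For fixed $m$, the terms involve distinct slots and are independent. The inner sum therefore has standard deviation at most $b^m\|D_t^{1/2}z\|$. The triangle inequality gives the upper bound. ∎

## Appendix B: Proof of Theorem 2

One period consists of the pair $2,1$ repeated $n$ times, followed by $n$ samples of sensor 2. Let $t$ be the last slot of a period. Then $h_1(t)=n$, and we put $\tau=t-n$.

First suppose both sources have the same standard normal innovations $w_s$. The differences $y_{s+1}-ay_s$ reveal $w_s$ for $\tau<s<t$. The differences $y_{s+1}-a^2y_{s-1}$ reveal $aw_{s-1}+w_s$ for $\tau-n+2\le s\le\tau$.

The latter are $n-1$ independent linear forms in $(w_\tau,\dots,w_{\tau-n+1})$. Their common kernel is spanned by $(1,-b,\dots,(-b)^{n-1})$. The residual variance of $w_\tau$ is thus $(1-b^2)/(1-b^{2n})$. By (2), the local predictor plus a fixed combination of these differences has error variance
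$$a^{2(n-1)}\frac{1-b^2}{1-b^{2n}}=\Big(\frac{1-b^2}{1-b^{2n}}\Big)^2f_1(n).$$

Use the same estimator when the correlation is $\rho<1$. Its error is a fixed combination of the innovations within one period. Its variance is therefore the same in every period and is continuous in $\rho$. Take $n$ large, and then $\rho$ close to one. Positivity of $(\Sigma_t)_{11}$ follows from (4). ∎

## Appendix C: Proof of Theorems 3 and 8(b)

We prove (10). Theorem 3 is the scalar case, in which $\beta=(1-b)^{-1}$ and $\|A\|=\bar a$. In general $\|B_i^m\|\ge a_i^{-m}$, so $\beta\ge(1-1/a_i)^{-1}$.

Fix a policy and a horizon $T$, condition on the seed, and put $\hat x_0=0$. For each fixed $\sigma\in\{1,\dots,M\}^T$, define
$$R_\sigma=\sum_{t=1}^T\|x_t^{\sigma_t}-A_{\sigma_t}\hat x^{\sigma_t}_{t-1}\|^2+\|x_{T+1}-A\hat x_T\|^2.$$
Here the policy's estimator is applied to the indices and samples that $\sigma$ would produce. Let $R$ be the value for the realized schedule. For any $K>0$,
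$$\mathbb E e^{-R/(2K)}\le\sum_\sigma\mathbb E e^{-R_\sigma/(2K)}.\tag{11}$$

*Step 1: the density for a fixed schedule.* The samples of source $i$ cut $[0,T+1]$ into intervals. In total, $M$ *initial* intervals start at $0$, and one *later* interval starts at each of $1,\dots,T$. For an interval $[s,s+n]$ of source $i$, put $G=A_i^{n-1}Q_{ii}^{1/2}$ and
$$\xi=G^{-1}(x^i_{s+n}-A_i^nx^i_s)=\sum_{m=0}^{n-1}B_i^mQ_{ii}^{-1/2}w^i_{s+m}.$$

Order the intervals by decreasing starting time. A later interval contains the innovation $w^i_s$, which is independent of all intervals starting after $s$. Its conditional covariance given those intervals is therefore at least $I$. In the same way, the initial intervals have joint conditional covariance at least $\lambda I$, where $\lambda>0$ is the smallest eigenvalue of $(Q_{ii}^{-1/2}Q_{ij}Q_{jj}^{-1/2})$. So the covariance of all the $\xi$ has determinant at least $\lambda^{Md}$.

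The later intervals have distinct starting times. Grouping terms by $m$, as in Appendix A, shows that their joint covariance is at most $\beta^2I$. The quadratic form in a Gaussian density is at least that of any of its marginals. Hence the joint density is at most
$$\lambda^{-Md/2}(2\pi)^{-d(T+M)/2}\prod_{\text{later}}e^{-\|\xi\|^2/(2\beta^2)}.$$

*Step 2: integration.* Each interval contributes a term $\|G\xi-\mu\|^2$ to $R_\sigma$, where $\mu$ depends only on intervals that end earlier. We integrate in decreasing order of ending time. Put $\kappa=\sqrt{K/q_{\min}}$.

For a later interval, the integral factors in a singular basis of $G$. Since $\|G\|\ge\sqrt{q_{\min}}\,a_i^{n-1}$, for every $\mu$ we have
$$\int e^{-\|\xi\|^2/(2\beta^2)-\|G\xi-\mu\|^2/(2K)}\frac{d\xi}{(2\pi)^{d/2}}\le\beta^{d-1}\min\{\beta,\kappa a_i^{1-n}\}.$$
For an initial interval the first term in the exponent is absent. The integral is then $K^{d/2}/|\det G|\le\kappa^da_i^{1-n}$. So $\mathbb E e^{-R_\sigma/(2K)}$ is at most $\lambda^{-Md/2}$ times the product of these bounds.

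*Step 3: the sum over schedules.* Define the weight of an interval to be its bound multiplied by $a_i^{n/2}$. The lengths for each source add up to $T+1$, so the product of the extra factors is $\Lambda^{(T+1)/4}$.

For a later interval, let $n_*$ be the real number with $a_i^{n_*}=\kappa a_i/\beta$. Its weights sum over $n$ to
$$\beta^{d-1}\sqrt{\beta\kappa a_i}\,\sum_{n\ge1}a_i^{-|n-n_*|/2}\le4\beta^{d}\sqrt{\beta\kappa\bar a}=:Z.$$
Here we used $2/(1-a_i^{-1/2})\le4\beta$. The weights of an initial interval sum to at most a finite $Z_0$ that is independent of $T$.

Specify a schedule by the lengths of its initial intervals, followed by the lengths of the intervals starting at $1,\dots,T$. The source of the interval starting at $s$ is determined by the earlier choices, because it is the source whose previous interval ends at $s$. Summing over the choices from last to first, (11) gives
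$$\mathbb E e^{-R/(2K)}\le\lambda^{-Md/2}Z_0^MZ^T\Lambda^{-(T+1)/4}.$$

*Step 4: conclusion.* Choose
$$K=\frac{q_{\min}\Lambda}{256\,e\,\beta^{4d+2}\bar a^2},$$
so that $Z^4=\Lambda/e$. The last bound is then $O(e^{-T/4})$, uniformly in the seed. Jensen's inequality gives $\mathbb ER\ge KT/2-O(1)$. On every sample path,
$$R\le\sum_{t=0}^T\|A(x_t-\hat x_t)+w_t\|^2\le2\|A\|^2\sum_{t=1}^T\|x_t-\hat x_t\|^2+2\sum_{t=0}^T\|w_t\|^2.$$
Hence $\|A\|^2P(\pi)\ge K/4-\operatorname{tr}Q$. Since $1024e<2800$, this proves (10).

For the upper bound in Theorem 8(b), the local predictor at age $h$ has mean squared error at most $d\,\Gamma^2q_{\max}\sum_{m<h}a_i^{2m}$. The proof of Theorem 4 then applies. ∎

## Appendix D: Proof of Theorem 6(a)

Fix a schedule. When $A=aI$, backward induction in (6) gives, for $s\le\tau$,
$$\chi_s=b^{\tau+1-s}\big(e_i-1[\sigma_s=i]\mathbf 1\big),\qquad\omega_s=b^{\tau-s}\big(1[\sigma_s=i]-1[\sigma_{s+1}=i]\big).$$
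Thus $\sum_s\omega_s^2\le(1+b^2)\sum_{s\le\tau:\,\sigma_s=i}b^{2(\tau-s)}$. Define $V^i_t$ by
$$\frac1{V_t^i}=\frac M\lambda b^{2t}+\sum_{s\le t:\,\sigma_s=i}b^{2(t-s)}.$$
Lemma 1 and the first inequality in (8) give $(\Sigma_t)_{ii}\ge V_t^i/(1+a^2)$ for $i\ne\sigma_t$. Hence
$$\operatorname{tr}\Sigma_t\ge\frac{C_t}{1+a^2},\qquad C_t:=\sum_{i\ne\sigma_t}V^i_t.$$

Put $Y_t=a^2V_{t-1}^{\sigma_t}$ and $L_t=\log(1+Y_t)$. We have $V_t^i=a^2V_{t-1}^i$ for $i\ne\sigma_t$, and $V_t^{\sigma_t}=Y_t/(1+Y_t)$. Therefore
$$a^2C_t-C_{t+1}=Y_{t+1}-\frac{a^2Y_t}{1+Y_t},\qquad\sum_{t=1}^TL_t=TM\log a^2+\sum_i\log\frac{V_0^i}{V_T^i}.$$
Summing the first identity over $t<T$ gives
$$(a^2-1)\sum_{t=1}^TC_t\ge\sum_{t=1}^Tg(L_t)-C_1-Y_1,\qquad g(L):=(e^L-a^2)(1-e^{-L}).$$
The function $g$ is convex, and it is increasing for $L\ge\log a$.

Consider any sequence of horizons along which $T^{-1}\sum_{t\le T}C_t$ is bounded. Along it, $V_T^i\le1+C_T=O(T)$. By the second identity, the average of $L_t$ is at least $M\log a^2-o(1)$. Jensen's inequality now yields
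$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\operatorname{tr}\Sigma_t\ge\frac{(a^{2M}-a^2)(1-a^{-2M})}{a^4-1}.$$
By Fatou's lemma, the right side is also a lower bound on $P_{OPT}$. Finally, since $a^{2h}-1\le a^{2h}(1-a^{-2M})$ for $h\le M$,
$$F(\pi^{RR})=\sum_{h=1}^{M-1}\frac{a^{2h}-1}{a^2-1}\le\frac{(a^{2M}-a^2)(1-a^{-2M})}{(a^2-1)^2}.$$
Dividing the two bounds proves the claim. ∎

## Appendix E: Proof of Theorem 6(b)

Let $\epsilon=\log a$, so that $(a^2+1)/(a^2-1)=\coth\epsilon$. If $\epsilon>1$, the claim follows from $P(\pi)\ge P_{OPT}$. Assume $\epsilon\le1$, and put $K=\lceil1/\epsilon\rceil$ and $j_0=\max\{2^K,K^2\}$.

Choose $N\ge j_0$ large in terms of $a$, and then let $M$ be a sufficiently large multiple of $N$. Partition the sensors into groups of size $N$. Let the correlation be $\rho=(1+b^2)/2$ within groups and zero between groups. This $Q$ is positive definite.

*Step 1: a schedule that knows the groups.* Use rounds of $M$ slots, in which each group occupies the same $N$ consecutive slots. For $1\le j\le N$, let $\nu(j)$ be the largest $\ell\le K$ such that $2^\ell$ divides $j$. Give position $j$ the key $j-K\nu(j)$. Let $\psi(j)$ be its rank in increasing order of keys, with ties broken arbitrarily. The sensor in position $j$ of its group takes position $\psi(j)$ in the next round.

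For an integer $s\ge0$, the number of keys that are at most $s$ is at most
$$s+\sum_{\ell=1}^K(K\ell2^{-\ell}+1)\le s+3K.\tag{12}$$
In particular, $\psi(j)\le j+3K$. Follow a sensor from a sample in position $j$ until just before its next sample. Its ages have the form $h=M+3K-n$ with $n\ge1$. We claim that if $j\ge j_0$, its error at age $h$ is at most $8a^na^{2h}$.

If $n>K^2$, the local predictor suffices, because $(1-b^2)^{-1}\le2K\le2a^n$.

If $n\le K^2$, put $\ell=\lceil n/K\rceil$, and let $j'$ be the largest multiple of $2^\ell$ not exceeding $j$. Its key is at most $j-n$, and $j-n\ge0$. By (12), $\psi(j')\le j-n+3K$, which is the position of the current slot in the next round. So the sensor from position $j'$ has already been resampled. In particular $j'\neq j$, and $\Delta=j-j'$ satisfies $1\le\Delta\le2^\ell\le2a^n$.

Let $i,i'$ be the two sensors, and let $s,s'$ be their sampling times in the earlier round. Then
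$$\mathbb E\Big(\sum_{m\ge0}b^mw^i_{s+m}-\sum_{m\ge0}b^mw^{i'}_{s'+m}\Big)^2=\frac{2(1-\rho b^\Delta)}{1-b^2}\le3\Delta.$$
By (2), the local prediction error of $i$ is $a^{h-1}$ times a truncation of the first series. The two samples of $i'$ reveal a truncation of the second. Both truncations have at least $M-N$ terms. For large $M$, using the second to estimate the first gives error at most $4\Delta a^{2(h-1)}$. This proves the claim.

For $j\ge j_0$, the total error between the two samples is therefore at most
$$8a^{2M+6K}\sum_{n\ge1}a^{-n}\le8e^{12}a^{2M}/\epsilon.$$
For $j<j_0$, the local predictor gives a total of at most $e^{12}a^{2M}/(1-b^2)^2$. One inter-sample interval starts in each slot, and all positions occur equally often. So for large $N$,
$$P_{OPT}\le9e^{12}a^{2M}/\epsilon.\tag{13}$$

*Step 2: a schedule that does not know the groups.* Fix a schedule, a slot $t$ and a source $i$ of age $h=t-\tau\ge1$. Choose the partition uniformly at random. Let $m_s$ be the indicator that $\sigma_s$ is a member of the group of $i$ other than $i$. Then $\mathbb Em_s\le N/M$. For $s\ge1$, define
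$$z_s=b^{|s-\tau|}(1-m_s),\qquad u_s=a^{s-\tau}e_i-z_sQe_i.$$
This path is hidden, and $u_t^i\ge a^h-b^h$. Its increments for $s\ge1$ are $(az_s-z_{s+1})Qe_i$. If all $m_s$ were zero, these would have total energy at most $(a-b)^2/(1-b^2)=a^2-1$. In general,
$$\mathcal E(u)\le2(a^2-1)+2(1+a)^2\sum_sb^{2|s-\tau|}m_s+O(b^{2\tau}).$$
For $M$ large, and then $\tau$ large, the mean energy is at most $3(a^2-1)$. By Lemma 1 and Jensen's inequality, the mean of $(\Sigma_t)_{ii}$ is at least $(a^{2h}-2)/(3(a^2-1))$. This bound is trivially true for $h=0$.

If every sensor is sampled infinitely often, the ages are eventually distinct. For all large $t$, the mean of $\operatorname{tr}\Sigma_t$ is then at least
$$\sum_{h=0}^{M-1}\frac{a^{2h}-2}{3(a^2-1)}\ge\frac{a^{2M}}{4(a^2-1)^2}.\tag{14}$$
Otherwise $\operatorname{tr}\Sigma_t\to\infty$ by Theorem 1.

A correlation-blind policy uses the same law of schedules for every partition. By Fatou's lemma, $P(\pi)$ is at least the right side of (14) for some partition. Divide by (13), and use $a^2-1\le e^2\epsilon$ and $\coth\epsilon\le2/\epsilon$. The theorem follows with $c=1/(72e^{16})$, a value we have not tried to optimize. ∎

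## Appendix F: Proof of Theorem 7

Assume $h\ge1$, and put $\tau=t-h$. If the set $S$ is sampled in slot $s$, define
$$\phi_s=a^{s-\tau}Q_{\cdot S}Q_{SS}^{-1}(e_i)_S,\qquad u_s=a^{s-\tau}e_i-\phi_s,$$
where subscripts select rows and columns. Then $u_s$ vanishes on $S$, so the path is hidden.

For $s>\tau$ we have $\phi_s=0$, so $u_t=a^he_i$. If $i\in S$, the $i$th diagonal entry of $Q_{SS}^{-1}$ is the reciprocal of a conditional variance. Hence $\|\phi_s\|_{Q^{-1}}^2\le b^{2(\tau-s)}/q_i^{(k)}$ for $s\le\tau$. The increments for $s\ge1$ are $a\phi_s-\phi_{s+1}$. By the triangle inequality,
$$\mathcal E(u)\le\frac{(1+a)^2}{(1-b^2)\,q_i^{(k)}}+O(b^{2\tau})=\frac{a^2-1}{(1-b)^2\,q_i^{(k)}}+O(b^{2\tau}).$$
Lemma 1 gives the lower bound.

For the converse, let $S$ attain the minimum defining $q_i^{(k)}$. Sample $S\cup\{i\}$ in slot $\tau$, and $S$ in slots $\tau+1,\dots,t$. This reveals $w_s^j$ for all $j\in S$ and $\tau\le s<t$. Regress each term of (2) on these innovations. ∎

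## Appendix G: Proof of Theorem 8(a)

Change coordinates so that $Q_{jj}=I$ and $A_j^{-1}=B_j$. Every block of $Q$ then has norm at most one. The local predictor gives the upper bound, since $\sum_mB_i^m(B_i^m)^T\preceq I/(1-\theta^2)$.

*Lower bound.* Let $E_j$ embed $\mathbb R^d$ as the $j$th block, and let $c\in\mathbb R^d$ be a unit vector. Put $u_s=E_iA_i^{s-\tau-1}c$ for $s>\tau$. For $s=\tau,\dots,1$, put
$$\omega_s=u_{s+1}^{\sigma_s},\qquad u_s=A^{-1}(u_{s+1}-QE_{\sigma_s}\omega_s).$$
This path is hidden, and its increment at such an $s$ has energy $\|\omega_s\|^2$. We have $\omega_\tau=c$ and $\max_j\|u_\tau^j\|\le\theta$. Each further backward step multiplies this maximum by at most $2\theta$. Hence
$$\mathcal E(u)\le1+\frac{\theta^2}{1-4\theta^2}+o(1)=\frac{1-3\theta^2}{1-4\theta^2}+o(1).$$
Apply Lemma 1 and maximize over $c$, as in Appendix A.

*Sharpness.* Fix $\theta\in(0,1)$. Take sources $0,\dots,n$ with states in $\mathbb R^{n+1}$, which has basis $e_0,\dots,e_n$. Let $B_j=\theta U_j$, with $U_0=I$. For $j\ge1$, let $U_j$ be the signed permutation
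$$e_0\mapsto e_1\mapsto\cdots\mapsto e_{j-1}\mapsto-e_j,\qquad e_j\mapsto e_0,$$
which fixes the other basis vectors. Then $U_j^{j-m}e_m=-e_j$ for $m<j$.

In each period, sample $n,n-1,\dots,0$, then source 1 for $L$ slots, and then $2,\dots,n$. Let $\tau$ be the slot in which source 0 is sampled, and consider the end of the period.

First suppose all sources share the same innovations $w_s\sim\mathcal N(0,I)$, and write $g_m=w_{\tau-m}$. The run of source 1 reveals $w_{\tau+1},\dots,w_{\tau+L-1}$. After these are subtracted, the consecutive samples of source $j\ge1$ on either side of $\tau$ reveal
$$\zeta_j=\sum_{m=0}^jB_j^{j-m}g_m,$$
up to an error of variance $O(\theta^{2L})$. In the same way, the local prediction error of source 0, multiplied by $\theta^{h-1}$, equals $g_0$ up to known terms and such an error.

Let $W$ be the inverse of $\mathrm{Cov}(g_0\mid\zeta_1,\dots,\zeta_n)$. Then $c^TWc=\sum_m\|g_m\|^2$, evaluated at the solution of $\zeta_1=\dots=\zeta_n=0$ with $g_0=c$. For $c=e_0$, induction gives $g_j=\theta(2\theta)^{j-1}e_j$ for $j\ge1$. So in some unit direction, $g_0$ has conditional variance at most
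$$\Big(1+\theta^2\sum_{j=0}^{n-1}(2\theta)^{2j}\Big)^{-1}.$$
As $n\to\infty$, this tends to $(1-4\theta^2)/(1-3\theta^2)$ if $\theta<1/2$, and to zero otherwise.

Take $n$ large, and then $L$ large. Finally set $Q_{ij}=\rho I$ for $i\ne j$, with $\rho<1$ close to one. As in Appendix B, the same estimator has an error variance that is continuous in $\rho$ and is the same in every period. ∎
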